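# How well do k points determine the generalized Hessian?

Claude

*Autonomous unpublished manuscript*

*Keywords:* $C^{1,1}$ functions; Generalized Hessian; Support function; Plenary hull; Subharmonic functions

## 1. Introduction

Let $f$ be a $C^{1,1}$ function defined near $x_0\in\mathbb R^n$. Its *generalized Hessian*, due to Hiriart-Urruty, Strodiot and Nguyen [8], is the Clarke generalized jacobian of its gradient:
$$\partial_H^2f(x_0)=\operatorname{co}\{\lim\nabla^2f(x_i):\ x_i\to x_0,\ \nabla f\text{ is differentiable at }x_i\}.$$
This is a compact convex subset of the space $S_n$ of symmetric matrices. We write $\langle\langle A,M\rangle\rangle=\operatorname{tr}(AM)$, and we denote the support function of $\partial_H^2f(x_0)$ by $\sigma_f(x_0;M)$.

In the directions $M=(uv^T+vu^T)/2$, this support function is the upper limit of a second difference quotient on four points (Cominetti and Correa [2]). These directions determine only the plenary hull of $\partial^2_Hf(x_0)$. Imbert [9, Proposition 4] obtained a formula valid in every direction: if $n\ge2$, then
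$$\sigma_f(x_0;M)=\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac1{\varepsilon^n}\int_{\partial(x+[0,\varepsilon]^n)}\langle\nabla f,M\nu\rangle ,\tag{1}$$
where $\nu$ is the outer normal. The four points have become a hypersurface. A Riemann sum with $k$ nodes in (1) gives an error $O(k^{-1/(n-1)})$.

We ask how far this can be improved. We first describe the information that $k$ points provide. Put
$$f_{x,\varepsilon}(y)=\frac{f(x+\varepsilon y)-f(x)-\varepsilon\langle\nabla f(x),y\rangle}{\varepsilon^2}.$$

**Definition 1.** A *stencil* is a finite set $X\subset\mathbb R^n$ containing $0$. Write $J_X\varphi=(\varphi(y),\nabla\varphi(y))_{y\in X}$ and
$$\mathcal D_Xf(x_0)=\{\lim J_Xf_{x_i,\varepsilon_i}:\ x_i\to x_0,\ \varepsilon_i\to0^+\}.$$
The *$k$-point data* of $f$ at $x_0$ are the sets $\mathcal D_Xf(x_0)$, indexed by all stencils with at most $k$ points.

These data determine $\limsup_{x\to x_0,\varepsilon\to0^+}\Psi(J_Xf_{x,\varepsilon})$ for every such stencil and every continuous $\Psi$, linear or not. Our first result bounds from below the error of any rule based on them.

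**Theorem 1.** *Suppose that $M\in S_n$ has $r\ge2$ nonzero eigenvalues of the same sign, counted with multiplicity. There is $c=c(M)>0$ with the following property. For every $k\ge2$ there are functions $f,g:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradients and the same $k$-point data at $0$, such that*
$$\sigma_g(0;M)-\sigma_f(0;M)\ \ge\ \begin{cases}c\,k^{-4}\,e^{-\sqrt{k/2}}&\text{if }r=2,\\ c\,k^{-2/(r-2)}&\text{if }r\ge3.\end{cases}$$

These bounds are far below the estimate obtained from (1). Nevertheless, linear formulas that use only values of $f$ match them in semidefinite directions, up to a power of $k$ in rank two and up to a constant in higher rank.

**Theorem 2.** *Let $M\in S_n$ have rank $r\ge2$ and operator norm at most $1$, and let $k\ge k_0(r)$. There are a stencil $X$ with at most $k$ points and real numbers $a_y$ such that, whenever $\nabla f$ is $1$-Lipschitz near $x_0$,*
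$$0\le\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac1{\varepsilon^2}\sum_{y\in X}a_yf(x+\varepsilon y)-\sigma_f(x_0;M)\le\begin{cases}C(\log k)\,e^{-\sqrt{k/2}}&\text{if }r=2,\\ C\,k^{-2/(r-2)}&\text{if }r\ge3.\end{cases}$$
*The constant $C$ depends only on $r$, and the sum vanishes when $f$ is affine.*

Consider now the recovery of the whole generalized Hessian to accuracy $\delta$, for functions with $1$-Lipschitz gradient. The two theorems show that the least sufficient $k$ is
$$(2+o(1))\log^2(1/\delta)\quad\text{if }n=2,\qquad\text{of order }\delta^{-(n-2)/2}\quad\text{if }n\ge3 .$$
They also show that $k$-point data give the support function exactly only in the directions of Cominetti and Correa. To our knowledge, neither the lower bounds nor the improvement over (1) were known. Related work and the sources of our techniques are discussed in Section 7.

Section 2 collects the tools. In Section 3 we construct subharmonic functions with prescribed double zeros, and in Section 4 we deduce Theorem 1. Theorem 2 is proved in Section 5, and the two consequences above in Section 6.

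## 2. Preliminaries

The operator norm of a matrix is $\|A\|$ and its trace norm is $|A|_1$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. In the proofs, $c$ and $C$ are positive constants that depend only on the dimension, and $a\asymp b$ means $ca\le b\le Ca$. For a continuous function $v$, the inequality $\Delta v\ge1$ is understood in the sense of distributions.

**Proposition 1** (Warga [17]; see also [4]). *The set $\partial_H^2f(x_0)$ is unchanged if the points $x_i$ in its definition are required to avoid a given null set.*

**Proposition 2** (Hiriart-Urruty [7]). *If $M=(uv^T+vu^T)/2$, then*
$$\sigma_f(x_0;M)=\limsup_{x\to x_0,\ \varepsilon\to0^+}\langle v,\nabla f_{x,\varepsilon}(u)\rangle .$$

**Proposition 3** (Sion [15]). *Let $U,V\subset\mathbb R^p$ be nonempty and convex, with $V$ compact. If $F:U\times V\to\mathbb R$ is continuous, convex in the first variable and affine in the second, then $\inf_U\sup_VF=\sup_V\inf_UF$.*

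We shall use it in the following form.

**Lemma 1.** *Let $1\le p\le k$ and $N=\sqrt{k/2}$. Let $(\Phi_{ji})$ be a $p\times p$ matrix with $\Phi_{ji}+\Phi_{ij}=1$ for all $i,j$. There are $\ell_1,\dots,\ell_p>0$ such that*
$$\frac18\sum_i\frac1{\ell_i}=N,\qquad 2\ell_j+\frac18\sum_i\frac{\Phi_{ji}}{\ell_i}\le N+1\quad\text{for all }j.\tag{2}$$

**Proof.** Let $V$ be the simplex of probability vectors and $U$ its relative interior. Put
$$F(\xi,y)=\sum_jy_j\Big(\frac1{4N\xi_j}+N\sum_i\Phi_{ji}\xi_i\Big).$$
Letting $\xi\to y$ gives $\inf_\xi F(\xi,y)\le k/(4N)+N/2=N$. By Proposition 3, some $\xi\in U$ satisfies $F(\xi,y)\le N+1$ for all $y\in V$. Take $\ell_j=1/(8N\xi_j)$. $\square$

**Lemma 2.** *Given $R,\delta>0$, there is $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,R)$ such that*
$$\|\nabla^2(\chi\varphi)-\chi\nabla^2\varphi\|\le\delta\quad\text{a.e.}$$
*whenever $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla\varphi$ is $1$-Lipschitz.*

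**Proof.** Take $\chi(y)=\chi_0(T^{-1}\log(|y|/R))$, where $\chi_0$ is smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $T\ge1$ we have $|y||\nabla\chi|+|y|^2\|\nabla^2\chi\|\le C/T$. Since $|\varphi|\le|y|^2/2$ and $|\nabla\varphi|\le|y|$, a large $T$ suffices. $\square$

## 3. Subharmonic functions with prescribed double zeros

The lower bound rests on the following result.

**Theorem 3.** *Let $r,k\ge2$, and let $X\subset\mathbb R^r$ be a nonempty set with at most $k$ points. There is $w\in C^{1,1}(\mathbb R^r)$ such that $w=0$ and $\nabla w=0$ on $X$ and, almost everywhere,*
$$\Delta w\ge1,\qquad\|\nabla^2w\|\le\begin{cases}Ck^4e^{\sqrt{k/2}}&\text{if }r=2,\\ Ck^{2/(r-2)}&\text{if }r\ge3.\end{cases}$$

No separation of the points is assumed. Throughout this section $d(x)=\operatorname{dist}(x,X)$.

### 3.1. Reduction to a pointwise bound

**Lemma 3.** *Suppose that for every $y\in X$ there is a continuous function $v$ on $\mathbb R^r$ with*
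$$\Delta v\ge1,\qquad v\le Ld^2,\qquad v(y)=0.\tag{3}$$
*Then there is $w\in C^{1,1}(\mathbb R^r)$ with $w=0$ and $\nabla w=0$ on $X$, $\Delta w\ge1$ and $\|\nabla^2w\|\le2(r-1)L$.*

**Proof.** Let $w$ be the supremum of all continuous $v$ with $\Delta v\ge1$ and $v\le Ld^2$. It is locally bounded and vanishes on $X$. We have
$$d(x+h)^2+d(x-h)^2\le2d(x)^2+2|h|^2.$$
Hence, if $v_1$ and $v_2$ are admissible, so is $\frac12v_1(\cdot+h)+\frac12v_2(\cdot-h)-L|h|^2$. It follows that $w-L|x|^2$ is midpoint concave. Being locally bounded, it is concave and continuous.

The sub-mean value inequality for $v-|x|^2/(2r)$ passes to the supremum, so $\Delta w\ge1$. The Hessian of any mollification of $w$ therefore has positive trace and eigenvalues at most $2L$. Its norm is thus at most $2(r-1)L$, and the same bound holds for $w$. Finally, $L|x-y|^2-w(x)$ attains its minimum at $y$ when $y\in X$, so $\nabla w(y)=0$. $\square$

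### 3.2. Proof of Theorem 3 for $r\ge3$

Put $u(x)=\sum_{y\in X}|x-y|^{2-r}$. For $a\in\{2^j:j\in\mathbb Z\}$, consider the bounded set $E_a=\{u>(2a)^{2-r}\}$. Comparison with a ball of the same volume gives
$$\int_{E_a}|x-y|^{2-r}\,dx\le C|E_a|^{2/r}\qquad(y\in\mathbb R^r).\tag{4}$$
Summing over $y\in X$, we get $(2a)^{2-r}|E_a|\le Ck|E_a|^{2/r}$, that is, $|E_a|^{2/r}\le Ca^2k^{2/(r-2)}$.

Let $T_a$ be the Newtonian potential of $E_a$, so that $-\Delta T_a=\mathbf 1_{E_a}$. It is continuous, and (4) gives $0\le T_a\le Ba^2$ with $B=Ck^{2/(r-2)}$. Define
$$v_a=\Big(a^2-4^{2-r}a^ru-\frac{T_a}{2B}\Big)_+ .$$
This function is continuous and subharmonic. It is at most $a^2$, and it vanishes where $d\le a/4$. On the open set
$$\{(2a)^{2-r}<u<(a/2)^{2-r}\}$$
it is positive and satisfies $\Delta v_a=1/(2B)$. As $a$ varies, these sets cover $\mathbb R^r\setminus X$.

The series $v=2B\sum_av_a$ therefore converges locally uniformly, and
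$$0\le v\le2B\sum_{a<4d}a^2\le CBd^2 .$$
The measure $\Delta v$ is nonnegative and dominates Lebesgue measure off $X$, hence everywhere. So (3) holds for every $y\in X$, and Lemma 3 applies. $\square$

### 3.3. Proof of Theorem 3 for $r=2$

Identify $\mathbb R^2$ with $\mathbb C$ and put $N=\sqrt{k/2}$. By translation, it suffices to establish (3) for $y=0\in X$. The main work is done at a single scale.

**Claim 1.** *There is a continuous subharmonic function $v$ on $\mathbb C$ with $v(0)=0$ and*
$$v\le Ck^3e^Nd^2-\mathbf 1_{\{|z|\ge e^2\}} .$$

**Proof.** We place a small disc at each point of $X$ of modulus greater than $1/2$, and estimate a Green function that vanishes on these discs. We use the coordinate $\zeta=\log z=t+i\theta$ on the cylinder $\mathbb C/2\pi i\mathbb Z$. Gradients, integrals and the distances $|\zeta-\zeta'|$ refer to its flat metric.

*Step 1: the discs.* Let $\zeta_j=t_j+i\theta_j$, $1\le j\le p$, be the logarithms of the points of $X$ of modulus greater than $1/2$. Put
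$$\Phi_{ji}=\begin{cases}1&\text{if }t_i<t_j-6,\\ 1/2&\text{if }|t_i-t_j|\le6,\\ 0&\text{if }t_i>t_j+6,\end{cases}$$
and choose $\ell_j$ by Lemma 1. (If $p=0$, all sums over $j$ below are empty.) Let $\eta=k^{-3/2}/4$. Let $B_j$ and $B_j'$ be the closed discs with centre $\zeta_j$ and radii $\eta$ and $\eta e^{-\ell_j}$. Put
$$Q=\{|z|\le1\}\cup\bigcup_j\exp B_j' .$$

Let $\Omega$ be the unbounded component of $\mathbb C\setminus Q$, and let $G$ be its Green function with pole at infinity, extended by zero. Every point of $\partial\Omega$ lies in a nondegenerate continuum contained in $Q$, so it is regular [13, Chapter 4]. Thus $G$ is continuous and subharmonic on $\mathbb C$. On $\Omega$, the function $h=\log G$ satisfies $\Delta h=-|\nabla h|^2$.

Call a level $t>0$ *good* if its circle misses every $B_j$. Call an angle $\theta$ *good* if its ray $\{t>0\}$ misses every $B_j$. The bad levels have measure at most $2k\eta=k^{-1/2}/2$, and so do the bad angles. Good rays lie in $\Omega$. Good circles meet them, so they also lie in $\Omega$.

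*Step 2: an energy estimate.* Fix $T\ge2$. Let $\chi_0$ be equal to $1$ on $(-\infty,-11]$, to $1/2$ on $[-10,1]$ and to $0$ on $[2,\infty)$, and interpolate affinely in between. Put
$$\chi(t)=\min\{t_+,\chi_0(t-T)\},\qquad \alpha_j=\max_{B_j}\chi,\qquad s(T)=\sum_j\frac{\alpha_j^2}{\ell_j}.$$
By (2), $s(T)\le8N$. Define
$$\psi_j=\frac{\alpha_j}{\ell_j}\Big(\log\frac{|\zeta-\zeta_j|}{\eta e^{-\ell_j}}\Big)_+\ \text{ on }B_j,\qquad\psi_j=+\infty\ \text{ elsewhere},$$
and let $\psi=\min\{\chi,\psi_1,\dots,\psi_p\}$. Since $\psi_j\ge\chi$ on $\partial B_j$, the function $\psi$ is Lipschitz. It has compact support, vanishes on $Q$, and equals $\chi$ outside the discs $B_j$. Moreover,
$$\int|\nabla\psi|^2\le\int|\nabla\chi|^2+\sum_j\int_{B_j}|\nabla\psi_j|^2\le C+2\pi s(T).$$

If $\phi$ is Lipschitz with compact support in $\Omega$, testing $\Delta h=-|\nabla h|^2$ against $\phi^2$ gives Picone's identity
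$$\int|\phi\nabla h-\nabla\phi|^2=\int|\nabla\phi|^2.$$
Apply it to the restriction of $(\psi-\delta)_+$ to $\Omega$, let $\delta\to0^+$, and use Fatou's lemma. With $Y=\psi\nabla h-\nabla\psi$, $E_t=\int_\Omega Y_t^2$ and $E_\theta=\int_\Omega Y_\theta^2$, where $Y_t$ and $Y_\theta$ are the components of $Y$, we obtain
$$E_t+E_\theta\le C+2\pi s(T).\tag{5}$$

*Step 3: the growth of $G$.* Choose a good level $\tau_0\in(1,2)$ at which $\int(\partial_\theta h)^2d\theta$ is at most its mean over the good levels of $(1,2)$. This choice does not depend on $T$. Choose $\tau_1\in(T,T+1)$ in the same way.

On $[1,T+1]$, the function $\chi$ is nonincreasing and at least $1/2$. Hence $|\partial_\theta h|\le2|Y_\theta|$ on good circles in this range, and $\int(\partial_\theta h)^2d\theta\le8E_\theta$ on both chosen circles. The oscillations of $h$ on these two circles therefore add up to at most
$$8\sqrt{\pi E_\theta}\le\frac{E_\theta}{16\pi}+C.\tag{6}$$

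On a good ray, for almost every $t\in[1,T+1]$,
$$\partial_th=\frac{Y_t+\chi'}{\chi}\le\frac{Y_t}\chi\le\frac{Y_t^2}8+\frac2{\chi^2}.$$
Also $\int_1^{T+1}2\chi^{-2}dt\le2T+C$. Since $E_t\le C\sqrt k$, some good ray satisfies
$$\int Y_t^2\,dt\le\frac{E_t}{2\pi-k^{-1/2}/2}\le\frac{E_t}{2\pi}+C.$$
Along this ray, $h$ increases by at most $2T+E_t/(16\pi)+C$ between $\tau_0$ and $\tau_1$. Together with (5) and (6), this gives
$$\max_{t=\tau_1}h-\min_{t=\tau_0}h\le2T+\frac{s(T)}8+C.$$
Multiply $G$ by a constant so that $\min_{t=\tau_0}G=2$. By the maximum principle,
$$G(z)\le C\exp\big(2T+s(T)/8\big)\qquad(|z|\le e^T,\ T\ge2).\tag{7}$$

*Step 4: comparison with $d^2$.* Let $z=e^\zeta\in\Omega$, and take $T=t+2$. Put $\varrho=\min\{1,|\zeta-\zeta_1|,\dots,|\zeta-\zeta_p|\}$. Then $d(z)\ge c|z|\varrho$. We claim that
$$e^{s(T)/8}\le e^{N+1}\varrho^2/\eta^2 .\tag{8}$$
If $\varrho>\eta$, this follows from $s(T)\le8N$.

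Otherwise $\eta e^{-\ell_j}\le\varrho=|\zeta-\zeta_j|\le\eta$ for some $j$. If $t_i\ge t_j-6$, the disc $B_i$ lies above the level $T-10$, so $\alpha_i\le1/2$. If $t_i>t_j+6$, it lies above the level $T+2$, so $\alpha_i=0$. Thus $\alpha_i^2\le\Phi_{ji}$ for all $i$. Now (2) gives $s(T)/8\le N+1-2\ell_j$, and (8) follows.

By (7) and (8), $G\le Ck^3e^Nd^2$ on $\Omega$, hence on $\mathbb C$. Define $v=(G-1)_+$ for $|z|\le e^{\tau_0}$ and $v=G-1$ for $|z|>e^{\tau_0}$. The two expressions agree near the dividing circle, because $G\ge2$ on it. So $v$ is continuous and subharmonic, $v(0)=0$, and $v\le G-\mathbf 1_{\{|z|\ge e^2\}}$. $\square$

We now combine the scales. Applying Claim 1 to $e^2X/R$ and rescaling, we obtain for each $R>0$ a continuous subharmonic function $v_R$ with
$$v_R(0)=0,\qquad v_R\le Ck^3e^Nd^2-R^2\mathbf 1_{\{|z|\ge R\}} .$$
Put
$$V(z)=|z|^2+9\sum_{y\in X\setminus\{0\}}v_{2|y|/3}(z).$$
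Then $V(0)=0$ and $\Delta V\ge4$.

If $d(z)\ge|z|/2$, then $|z|^2\le4d(z)^2$. Otherwise a nearest point $y\in X$ satisfies $|z|/2<|y|<3|z|/2$. With $R=2|y|/3$ we then have $R\le|z|\le3R$, so the term $-9R^2$ contributed by $v_R$ absorbs $|z|^2$. In both cases $V\le Ck^4e^Nd^2$. This is (3), and Lemma 3 completes the proof of Theorem 3. $\square$

## 4. The lower bound

We need functions whose data are known on all stencils at once. Let $\mathbb B$ be the unit ball of $S_n$ for the operator norm. For a closed convex set $K$ with $0\in K\subset\mathbb B$, put
$$\mathcal C(K)=\{\varphi\in C^{1,1}(\mathbb R^n):\ \varphi(0)=0,\ \nabla\varphi(0)=0,\ \nabla^2\varphi\in K\text{ a.e.}\}.$$
This set is compact in $C^1_{\rm loc}$, by the Arzelà–Ascoli theorem and the convexity of $K$.

**Lemma 4.** *Let $K_1,K_2$ be two such sets. There is a function $f$ with $1$-Lipschitz gradient such that $\partial_H^2f(0)=\operatorname{co}(K_1\cup K_2)$ and, for every stencil $X$,*
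$$\mathcal D_Xf(0)=J_X\mathcal C(K_1)\cup J_X\mathcal C(K_2).\tag{9}$$

**Proof.** Take a countable dense subset of $\mathcal C(K_1)\cup\mathcal C(K_2)$ that contains the forms $\frac12\langle Ay,y\rangle$ for a dense set of $A\in K_1\cup K_2$. List it as $(\varphi_i)_{i\ge1}$, with each element repeated infinitely often.

Let $\chi_i$ be given by Lemma 2 with $R=i$ and $\delta=1/i$, and put $\psi_i=(1-1/i)\chi_i\varphi_i$. Then $\|\nabla^2\psi_i\|\le1$. If $\varphi_i\in\mathcal C(K_a)$, then $\nabla^2\psi_i\in K_a+\mathbb B/i$ almost everywhere.

Let $x_i=2^{-i}e_1$, and let $U_i$ be the closed ball with centre $x_i$ and radius $8^{-i}$. For $j>i$ we have $\operatorname{dist}(U_i,U_j)\ge2^{-i}/5$. Choose $\varepsilon_i\to0^+$ so small that
$$f_i(x)=\varepsilon_i^2\,\psi_i\big((x-x_i)/\varepsilon_i\big)$$
is supported in $U_i$ and $i\varepsilon_i\le8^{-i}$. Put $f=\sum_if_i$. Its gradient is $1$-Lipschitz.

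On $B(0,i)$ we have $f_{x_i,\varepsilon_i}=(1-1/i)\varphi_i$. This gives the inclusion $\supset$ in both assertions. Proposition 1 gives $\partial_H^2f(0)\subset\operatorname{co}(K_1\cup K_2)$.

It remains to consider a limit of $J_Xf_{y_l,\delta_l}$ with $y_l\to0$ and $\delta_l\to0^+$. After passing to a subsequence, one of the following holds for all $l$.

- The set $y_l+\delta_lX$ meets no ball $U_i$. Then the limit is zero.
- It meets exactly one ball $U_{i_l}$. Then $i_l\to\infty$, and we may replace $f$ by $f_{i_l}$. A subsequence of $(f_{i_l})_{y_l,\delta_l}$ converges in $C^1_{\rm loc}$ to an element of $\mathcal C(K_1)\cup\mathcal C(K_2)$.
- It meets at least two balls, of smallest index $i_l$. Then $i_l\to\infty$ and $\delta_l\operatorname{diam}X\ge2^{-i_l}/5$. On $y_l+\delta_lX$ we have $|f|\le64^{-i_l}$ and $|\nabla f|\le8^{-i_l}$, so the limit is zero.

In each case the limit belongs to the right-hand side of (9). $\square$

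**Proof of Theorem 1.** Let $\mu_1,\dots,\mu_r$ be the given eigenvalues, $\pm$ their common sign, and $u_1,\dots,u_r$ corresponding orthonormal eigenvectors. Put $\mu=\min|\mu_i|$, and define $\Pi:\mathbb R^n\to\mathbb R^r$ by
$$(\Pi x)_i=\sqrt{\mu/|\mu_i|}\,\langle x,u_i\rangle .$$
Then $\|\Pi\|\le1$ and $\Pi M\Pi^T=\pm\mu\,\mathrm{Id}$. Let $L\ge1$ be the bound of Theorem 3, and set
$$\alpha=\frac\mu{2L|M|_1}\le\frac12,\qquad K=\{A\in\mathbb B:\langle\langle A,M\rangle\rangle\le0\}.$$
Let $f$ and $g$ be given by Lemma 4 for the pairs $(K,K)$ and $(K,\alpha\mathbb B)$. Then
$$\sigma_f(0;M)=0,\qquad\sigma_g(0;M)=\alpha|M|_1=\frac{\mu}{2L}.$$

Let $X$ be a stencil with at most $k$ points. Apply Theorem 3 to $\Pi X$, and put $W=\pm(w\circ\Pi)/(2L)$. Then
$$J_XW=0,\qquad\|\nabla^2W\|\le\tfrac12,\qquad\langle\langle\nabla^2W,M\rangle\rangle\ge\alpha|M|_1 .$$
For every $\varphi\in\mathcal C(\alpha\mathbb B)$, it follows that $\varphi-W\in\mathcal C(K)$ and $J_X(\varphi-W)=J_X\varphi$. Hence $J_X\mathcal C(\alpha\mathbb B)\subset J_X\mathcal C(K)$, and (9) gives $\mathcal D_Xf(0)=\mathcal D_Xg(0)$. $\square$

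## 5. The upper bound

Formula (1) averages $\langle\langle\nabla^2f,M\rangle\rangle$ over a cube. Any other probability density would serve equally well, and a weight with a small negative part causes only a small error. We choose the weight so that the average becomes a finite sum.

**Lemma 5.** *Let $\Lambda\varphi=\sum_ya_y\varphi(y)$ be a finite sum over points of $\mathbb R^r$. Let $H\in S_r$, $\gamma\ge0$, and $\rho\in L^1(\mathbb R^r)$ with $\int\rho=1$. Assume that*

(i) *$\Lambda q=\langle\langle\nabla^2q,H\rangle\rangle$ for all polynomials $q$ of degree at most $2$;*

(ii) *$\big|\Lambda\varphi-\int\langle\langle\nabla^2\varphi,H\rangle\rangle\rho\big|\le\gamma\max_{[0,1]^r}\|\nabla^2\varphi\|$ for all $\varphi\in C_c^\infty(\mathbb R^r)$.*

*Let $A:\mathbb R^r\to\mathbb R^n$ be linear and injective, and $M=AHA^T$. If $\nabla f$ is $1$-Lipschitz near $x_0$, then*
$$0\le\limsup_{x\to x_0,\ \varepsilon\to0^+}\frac1{\varepsilon^2}\sum_ya_yf(x+\varepsilon Ay)-\sigma_f(x_0;M)\le2|M|_1\int\rho_-+\gamma\|A\|^2 .$$

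**Proof.** If $\nabla f$ is differentiable at $x$, then by (i) the quotient tends to $\langle\langle\nabla^2f(x),M\rangle\rangle$ as $\varepsilon\to0^+$. This gives the first inequality.

For the second, multiply $f$ by a cut-off equal to $1$ near $x_0$, so that it has compact support and bounded Hessian. Write $\sigma=\sigma_f(x_0;M)$ and fix $\delta>0$. On a fixed neighbourhood of $x_0$, all sufficiently fine mollifications $\tilde f$ satisfy
$$\|\nabla^2\tilde f\|\le1,\qquad-|M|_1\le\langle\langle\nabla^2\tilde f,M\rangle\rangle\le\sigma+\delta .$$
Apply (ii) to $\varphi(y)=\varepsilon^{-2}\tilde f(x+\varepsilon Ay)$. Since $\rho$ is integrable,
$$\Lambda\varphi\le(\sigma+\delta)\int\rho_++|M|_1\int\rho_-+\gamma\|A\|^2+o(1)$$
as $x\to x_0$ and $\varepsilon\to0^+$, uniformly in the mollification. Remove the mollification, take the upper limit, and let $\delta\to0$. The result follows from $\int\rho_+=1+\int\rho_-$ and $\sigma\le|M|_1$. $\square$

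If $M$ in Theorem 2 is semidefinite, then $M=\pm AA^T$ with $A$ injective, and $|M|_1\le r$. Changing the sign of $\Lambda$ if necessary, it suffices to satisfy (i) and (ii) with $H=\mathrm{Id}$ and $\gamma=0$, and to bound $\int\rho_-$.

### 5.1. Semidefinite directions of rank two

The stencil consists of concentric regular polygons. Put
$$m_j=8\lceil j^{1/3}\rceil,\qquad b_0=0,\qquad b_j=\Big(\frac{m_1+\dots+m_j}8\Big)^{1/2}.$$
Let $I_j=[b_{j-1},b_j]$, with length $h_j$ and midpoint $\beta_j$. Then
$$m_j=16h_j\beta_j,\qquad\beta_j\asymp j^{2/3},\qquad h_j\asymp j^{-1/3}.$$

Let $c_j$ and $t_j$ be the mass and the barycentre of the measure $16e^{4s}ds$ on $I_j$. The density varies by a bounded factor on $I_j$, so $\operatorname{dist}(t_j,\partial I_j)\ge ch_j$. Jensen's inequality gives $e^{-4t_j}\le16h_j/c_j$, that is,
$$c_j/m_j\le e^{4t_j}/\beta_j.\tag{10}$$

Let $J$ be the largest integer with $1+8b_J^2\le k$. Then $b_J\ge\sqrt{k/8}-C$. Define
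$$\Lambda_0\varphi=\sum_{j=1}^Jc_j\Big(\frac1{m_j}\sum_{\omega^{m_j}=1}\varphi(e^{-t_j}\omega)-\varphi(0)\Big),\qquad\rho_0(z)=\sum_{j=1}^J\frac{c_j}{m_j}\log\Big|1-\Big(\frac{e^{-t_j}}z\Big)^{m_j}\Big| .$$
The sum $\Lambda_0$ uses at most $k$ points. The function $\rho_0$ is integrable, and $\Lambda_0\varphi=\frac1{2\pi}\int\rho_0\Delta\varphi$ for $\varphi\in C_c^\infty$. Put
$$Z=\frac14\sum_jc_je^{-2t_j}\ge c\int_0^{b_J}e^{2s}ds\ge c\,e^{\sqrt{k/2}}.$$
Taking circular means gives $\int\rho_0=2\pi Z$. Also $\Lambda_0q=Z\Delta q$ when $\deg q\le2$. Thus $\Lambda=\Lambda_0/Z$ and $\rho=\rho_0/(2\pi Z)$ satisfy (i) and (ii), and the required bound follows from the next claim.

**Claim 2.** *For large $J$, $\int(\rho_0)_-\le C\log J$.*

**Proof.** Write $z=e^{-t-i\theta}$ and
$$u_j=\Big(\log\big|1-e^{-m_j|t-t_j|+im_j\theta}\big|\Big)_-\le-\log\big(1-e^{-m_j|t-t_j|}\big).$$
By (10),
$$\rho_0\ge\sum_jc_j(t-t_j)_+-\sum_j\frac{e^{4t_j}u_j}{\beta_j}.\tag{11}$$
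If $t$ is not interior to $I_j$, then $m_j|t-t_j|\ge c$. Since $m_j\ge8$, we get in that case
$$e^{4t_j}u_j\le Ce^{4t}e^{-m_j|t-t_j|/2}.\tag{12}$$

Let $t\in I_l$ with $l\le J$. The first sum in (11) is at least
$$\int_0^{b_{l-1}}16(t-s)e^{4s}ds\ge e^{4t}-1-4t-8h_l^2e^{4t}\ge e^{4t}(1-C/\beta_l).$$

For $j\ne l$ we have $|t-t_j|\ge c|j-l|\max(j,l)^{-1/3}$. Hence $m_j|t-t_j|$ is at least $c|j-l|$ if $j\ge l/2$, and at least $cl^{2/3}$ if $j<l/2$. By (12), the terms with $j\ne l$ in the second sum of (11) add up to at most
$$Ce^{4t}\big(1/\beta_l+le^{-cl^{2/3}}\big)\le Ce^{4t}/\beta_l .$$
Finally $|t-t_l|u_l\le C$, so $e^{4t_l}u_l\le e^{4t}(u_l+C)$. Altogether,
$$\rho_0\ge\frac{e^{4t}}{\beta_l}(\beta_l-C-u_l)\qquad(t\in I_l).\tag{13}$$

For every real $s$, the set $\{u_l>s\}\subset I_l\times[0,2\pi]$ has measure at most $Ce^{-2s}/m_l$. For $s\le1$, this follows from $h_l\le C/m_l$. For $s>1$, the inequality $u_l>s$ forces both $m_l|t-t_l|$ and $\operatorname{dist}(m_l\theta,2\pi\mathbb Z)$ to be at most $Ce^{-s}$.

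The area element is $e^{-2t}dt\,d\theta$. By (13), the ring $\{t\in I_l\}$ therefore contributes to $\int(\rho_0)_-$ at most
$$\frac{Ce^{2\beta_l}}{\beta_lm_l}\int_{\beta_l-C}^\infty e^{-2s}ds\le\frac Cl .$$

For $t<0$, (11) and (12) give $(\rho_0)_-\le Ce^{8t}\sum_je^{-4t_j}\le C|z|^{-8}$, which contributes a constant. On the circle $t=b_J$ we have $u_J\le C$, so $\rho_0>0$ there by (13) when $J$ is large. Inside this circle $\rho_0$ is superharmonic, hence positive. Summing over $l$ proves the claim. $\square$

### 5.2. Semidefinite directions of rank $r\ge3$

By Lagrange interpolation and symmetry, there are numbers $d_l=d_{-l}$, $|l|\le4$, with $\sum_ld_lq(l)=q''(0)$ for all polynomials $q$ of degree at most $9$. Consider the discrete Laplacian
$$\mathcal L\varphi(x)=\sum_{i=1}^r\sum_{|l|\le4}d_l\,\varphi(x+le_i).$$
Let $m$ be the largest integer with $(2m+9)^r\le k$, and put
$$p(x)=(m-|x|^2/m)_+,\qquad Z=\sum_{z\in\mathbb Z^r}p(z)^6\asymp m^{r+6},\qquad\Lambda\varphi=\frac1Z\sum_{z\in\mathbb Z^r}p(z)^6\,\mathcal L\varphi(z).$$
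The sum $\Lambda$ uses at most $k$ points and satisfies (i).

Let $\Gamma$ be the Newtonian fundamental solution, $\Delta\Gamma=\delta_0$. Put $\kappa=\mathcal L\Gamma$ and $\omega(x)=\operatorname{dist}(x,\mathbb Z^r)^{2-r}$. Since $\Gamma$ is harmonic away from $0$, Taylor's formula gives
$$|\kappa(x)|\le C\omega(x)(1+|x|)^{-r-8}.\tag{14}$$
The symbol of $\mathcal L$ is periodic, equals $-|\xi|^2\hat\kappa(\xi)$, and is $-|\xi|^2+O(|\xi|^{10})$ near $0$. Hence $\hat\kappa(0)=1$ and $\nabla\hat\kappa(0)=0$, while $\hat\kappa$ and $\nabla\hat\kappa$ vanish on $2\pi\mathbb Z^r\setminus\{0\}$. Comparing Fourier coefficients, we find
$$\sum_z\kappa(x-z)=1,\qquad\sum_z(x-z)\kappa(x-z)=0\qquad\text{a.e.}\tag{15}$$

Put $\rho_0(x)=\sum_zp(z)^6\kappa(x-z)$. Then $\rho=\rho_0/Z$ has integral $1$, and (ii) holds with $\gamma=0$.

The function $p$ is $2$-Lipschitz and $\|\nabla^2(p^6)\|\le Cp^4$. Expand $p^6$ to first order at $x$ and use (14) and (15):
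$$|\rho_0(x)-p(x)^6|\le C\omega(x)\sum_z\frac{|x-z|^2(p(x)+|x-z|)^4}{(1+|x-z|)^{r+8}}\le C\omega(x)(1+p(x))^4 .$$
As $\omega\ge c$, it follows that
$$\rho_0\ge c(1+p)^6-C\omega\,(1+p)^4 .$$

On the unit cube centred at $z\in\mathbb Z^r$, we have $\omega=|x-z|^{2-r}$ and $1+p\asymp E$, where $E=1+p(z)\le2m$. On this cube $\rho_0$ can be negative only where $|x-z|\le CE^{-2/(r-2)}$. The cube therefore contributes to $\int(\rho_0)_-$ at most
$$CE^{4-4/(r-2)}\le Cm^{4-4/(r-2)} .$$
There are $O(m^r)$ cubes meeting $B(0,2m)$. Outside this ball, (14) gives $|\rho_0|\le Cm^{r+6}\omega(x)|x|^{-r-8}$, whose integral there is $O(m^{r-2})$. Dividing by $Z$, we obtain
$$\int\rho_-\le Cm^{-2r/(r-2)}\le Ck^{-2/(r-2)} .$$

### 5.3. Indefinite directions

Write $M=A_0DA_0^T$, where $A_0$ is injective, $\|A_0\|\le1$, and $D$ is an $r\times r$ diagonal matrix with entries $\pm1$. Both signs occur, so the isotropic vectors of $D$ span $\mathbb R^r$. Let $B$ be an invertible matrix with isotropic rows. Then $H=BDB^T$ has zero diagonal, and $M=AHA^T$ with $A=A_0B^{-1}$. There are finitely many matrices $D$, so we may assume $\|A\|+\|H\|\le C$.

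Let $\rho$ be the indicator of $[0,1]^r$. For $i\ne j$,
$$\int\rho\,\partial_i\partial_j\varphi=\int_{\{y\in[0,1]^r:\ y_i=y_j=0\}}\big[\varphi(y+e_i+e_j)-\varphi(y+e_i)-\varphi(y+e_j)+\varphi(y)\big]\,dy .$$
If $r=2$, the right-hand side is already a four-point sum, and Lemma 5 gives no error.

If $r\ge3$, replace each integral by the midpoint rule with $m^{r-2}$ nodes, and sum with the coefficients $H_{ij}$. This uses at most $Cm^{r-2}$ points, including the origin. It satisfies (i), and it satisfies (ii) with $\gamma=Cm^{-2}$. Taking $m\asymp k^{1/(r-2)}$ completes the proof of Theorem 2. $\square$

## 6. Application: recovering the generalized Hessian

Consider all rules that assign a nonempty compact subset of $S_n$ to the $k$-point data of $f$ at $0$. The error of a rule is the supremum, over functions $f$ with $1$-Lipschitz gradient, of the Hausdorff distance between this set and $\partial_H^2f(0)$. Distances refer to $\langle\langle\cdot,\cdot\rangle\rangle$. Let $\mathcal E_n(k)$ be the infimum of these errors.

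**Corollary 1.** *For all large $k$,*
$$ck^{-4}e^{-\sqrt{k/2}}\le\mathcal E_2(k)\le C(\log k)\,e^{-\sqrt{k/2}},\qquad\mathcal E_n(k)\asymp k^{-2/(n-2)}\quad(n\ge3).$$

**Proof.** Take $f$ and $g$ from Theorem 1 with $M=\mathrm{Id}$ and $r=n$. Every rule returns the same set for both. Its error is therefore at least $(\sigma_g(0;\mathrm{Id})-\sigma_f(0;\mathrm{Id}))/(2\sqrt n)$.

Conversely, for $\|M\|\le1$ let $\tau(M)$ be the upper limit in Theorem 2, or that in Proposition 2 if $M$ has rank at most one. It is determined by the $k$-point data. The set
$$\{A\in S_n:\ \langle\langle A,M\rangle\rangle\le\tau(M)\text{ whenever }\|M\|\le1\}$$
is compact and convex and contains $\partial_H^2f(0)$. On the Euclidean unit sphere, its support function exceeds $\sigma_f(0;\cdot)$ by at most the largest of the bounds in Theorem 2 for $2\le r\le n$. This gives the upper estimates. $\square$

Solving for $k$ gives the stencil sizes announced in the introduction.

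**Corollary 2.** *Let $M\in S_n$. There is a $k$ for which the $k$-point data determine $\sigma_f(x_0;M)$ for all $C^{1,1}$ functions $f$ if and only if $M=(uv^T+vu^T)/2$ for some $u,v\in\mathbb R^n$.*

**Proof.** Sufficiency is Proposition 2. Conversely, Theorem 1 shows that $M$ has at most one positive and at most one negative eigenvalue. So $M=aa^T-bb^T$ for some vectors $a,b$, and we take $u=a+b$ and $v=a-b$. $\square$

**Remark 1.** Theorem 3 is itself sharp, up to a constant for $r\ge3$ and up to a factor $Ck^4\log k$ for $r=2$. Indeed, any bound $L\ge1$ valid for all $k$-point sets produces in Section 4 a gap $1/(2L)$ in the direction $\mathrm{Id}$. This gap cannot exceed the error in Theorem 2.

## 7. Connections with known results; examples

### 7.1. What the plenary hull misses

The functions $f$ and $g$ of Section 4 have the same $2$-point data. By Proposition 2, their generalized Hessians have the same plenary hull. They therefore have the same Hessians in the senses of Cominetti and Correa [2] and of Páles and Zeidan [11]; see [9, Section 6].

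Take $n\ge2$ and $M=\mathrm{Id}$, and subtract $\alpha|x|^2/4$ from both functions. Their $k$-point data still agree. Every matrix in the first generalized Hessian now has negative trace, while the second contains $(\alpha/2)\,\mathrm{Id}$. Thus for no $k$ do the $k$-point data decide whether the generalized Hessian contains a positive semidefinite matrix.

### 7.2. Related work

Davydov and Schaback [3] determine optimal rates for difference approximations of a derivative at a point, as the stencil shrinks. Here the stencil has already shrunk to a point, and the parameter is the number of its nodes. Guan and So [5] prove oracle lower bounds for finding approximate second-order stationary points of $C^{1,1}$ functions. Their stationarity test involves only the directions $uu^T$, in which Proposition 2 is exact.

Several of our techniques are borrowed.

- The translation argument of Lemma 3 is standard for obstacle problems; see [14].
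- Lemma 4 is in the spirit of the realization of compact convex sets as Clarke jacobians by Bartl and Fabian [1].
- Domains perforated by small balls, and placements of such balls on concentric spheres, are studied by Hansen and Netuka [6] and in the works they cite. The capacity of a small ball is what distinguishes $r=2$ from $r\ge3$, there as here.
- Root-exponential convergence obtained from geometrically spaced nodes goes back to Newman [10]. Node densities that vary linearly on a logarithmic scale, as in Section 5.1, are discussed in [16].
- The kernel $\kappa$ is a harmonic B-spline of the kind introduced by Rabut [12], and (15) is the usual Strang–Fix argument.

### 7.3. Scope of the results

Definition 1 uses a joint limit in $x$ and $\varepsilon$, as do (1) and the formulas of [2, 7]. Theorem 1 does not cover procedures that first let $\varepsilon\to0$ at selected points of twice differentiability. The definition of $\partial_H^2f(x_0)$ is one such procedure.

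Two questions remain open. In the plane, the bounds of Corollary 1 differ by a factor of order $k^4\log k$. For an individual indefinite direction of signature $(p,q)$ with $p+q\ge3$, Theorem 1 applies with $r=\max(p,q)$ and Theorem 2 with $r=p+q$, and we do not know the optimal rate.
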